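# On Two-Side Gradient Penalties for Adversarial Losses: An Exponential Separation in the Gradient Flow of Discriminative Adversarial Networks from Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-side gradient penalty pushes the gradient norm of a discriminator up toward a target as well as down. It often beats its one-side and zero-centered variants in experiments, although existing theory favors the variants. We study two questions: 1) What does the upward push contribute to training? 2) Can it decide whether a problem is learned at all? We answer both for discriminative adversarial networks trained by simultaneous population gradient flow. The generator is unrestricted, the discriminator is affine in the label, the penalty acts on the label gradient, and the last layer starts near zero. For the first question, we show that with nonnegative features and suitable initialization and learning rates, the upward push trains the hidden layers without labels. On Gaussian inputs, a two-layer ReLU discriminator then finds the top eigenspace. If this space has fixed dimension and a spectral gap, the generator learns every noise-stable labeling of it in polynomial time, in time average. For the second question, we give a $d$-dimensional problem of this kind on which every nondecreasing penalty leaves the generator at chance for time $e^{\Omega(d)}$. This holds for the same network, and for every polynomially smooth network, when the last layer starts exponentially small. With a zero-centered penalty, the same network never learns, even from a polynomially small start. The separation holds for all concave output activation functions satisfying mild conditions.

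## 1 Introduction

An adversarial loss has two parts: its output activation functions and the regularizer of its discriminator. Dong & Yang (2019) separated their effects by training discriminative adversarial networks (DANs) with 168 combinations. One of their most consistent findings concerns the regularizer. For each of twelve choices of activations, the two-side gradient penalties gave lower error than the one-side versions. The zero-centered penalties R₁ and R₂ tended to stop making progress early.

Theory points the other way. Kantorovich duality asks only for an upper bound on the gradient (Petzka et al., 2018). The two-side penalty can destroy local convergence, which the zero-centered penalties restore (Mescheder et al., 2018). In our setting, the one-side and two-side Wasserstein losses even define the same divergence (Section 3.3). We therefore turn to the training dynamics and study two questions.

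**Question 1.** What does penalizing small gradients contribute to training?

**Question 2.** Can it make a problem learnable that is out of reach for every one-side or zero-centered penalty?

We work with simultaneous population gradient flow, an unrestricted generator, and discriminators that are affine in the label. The penalty acts on the label gradient. Training starts from a uniform generator and a nearly constant discriminator.

For Question 1, consider the correlation between the labels and the features of the discriminator. Under a nondecreasing penalty, training is slow whenever this correlation is small near the initial weights (Theorem 1). Under a zero-centered penalty with nondegenerate features, it stops altogether (Theorem 2). The two-side penalty needs no such correlation. For any data distribution and any network with nonnegative features, suitable learning rates and initialization make the hidden layers follow an explicit label-free flow. Meanwhile the generator keeps up with the linear read-outs of the moving features (Theorem 3). For a two-layer ReLU network on Gaussian inputs, this flow performs principal component analysis, which yields a polynomial-time learning guarantee (Theorem 4).

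For Question 2, we fix the data, network, activations, learning rates and initialization, and change only the penalty (Theorem 5). The two-side penalty reaches small time-averaged error in polynomial time. The zero-centered penalty stays at chance forever, and the one-side Wasserstein loss stays there for exponential time. From an exponentially small last layer, the exponential lower bound extends to all admissible activations, all nondecreasing penalties and all polynomially smooth architectures (Theorem 6). To our knowledge, this is the first proof of a superpolynomial advantage for the two-side penalty.

## 2 Related Work

One line of work compares gradient penalties. Gulrajani et al. (2017) introduced the two-side coupled penalty and saw a slight, statistically insignificant advantage over the one-side version. Kodali et al. (2017) proposed the local penalty. Petzka et al. (2018) argued for the one-side form, and Milne & Nachman (2022) related it to congested transport. Mescheder et al. (2018) proved local convergence for zero-centered penalties, and Huang et al. (2024) extended this to relativistic losses. Our Theorem 2 is a quantitative version of that stability mechanism, applied at a wrong generator. Our energy functions adapt the standard Bregman energy of zero-sum games (Mertikopoulos et al., 2018).

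A second line compares feature learning with fixed kernels. The closest result is due to Malach et al. (2021). For supervised learning with the square loss, they show that success from a zero initial predictor requires the tangent kernel to have an edge, whereas success from a biased predictor does not. Theorem 1 is a counterpart for a penalized two-player game. Theorem 3 shows that a standard regularizer removes the requirement, however small the initial output. Our hard instance follows the periodic targets of Shamir (2018) and the hidden-direction method of Diakonikolas et al. (2017). Daniely & Malach (2020) and Mousavi-Hosseini et al. (2023) showed in other settings that input structure can make hard labels learnable. Domingo-Enrich (2022) separated discriminator classes by what they can represent, while our separation concerns training within one class.

Finally, the label-free flow that we find is related to entropy minimization (Grandvalet & Bengio, 2005). On Gaussian inputs it reduces to the rule of Oja (1982). Our approximation step uses the Fourier and sampling argument of Barron (1993).

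## 3 Background

### 3.1 Discriminative adversarial networks

Let $(X,Y)$ be an input in $\mathbb R^d$ and one of $K$ labels, and let $e_Y\in\mathbb R^K$ be the one-hot vector of $Y$. In a DAN (dos Santos et al., 2017), the generator is a classifier $G$ with values in the probability simplex. The discriminator compares $(X,e_Y)$ with $(X,G(X))$. We measure the generator by the error of a label drawn from its prediction:
$$\operatorname{err}(G)=\mathbb E[1-G_Y(X)].$$
The uniform prediction $\pi=\mathbf 1/K$ has error $1-1/K$.

We use projection discriminators (Miyato & Koyama, 2018) of the form
$$D(x,y)=y^*+\langle y,F(x)\rangle,\qquad F(x)=A\phi_W(x).$$
Here $y^*$ is a constant, $A\in\mathbb R^{K\times m}$ is the last layer, and $\phi_W$ is a feature network with weights $W$.

### 3.2 Gradient penalties

We hold the conditioning input $x$ fixed and penalize the gradient in the generated variable, $\nabla_yD=F(x)$. This gradient does not depend on $y$. Hence coupled, local, real and fake sampling of $y$ all give the penalty $\mathbb E R(|F(X)|)$. We absorb the penalty weight $\lambda>0$ into $R$.

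| Penalty | $R(r)$ | Relevant property |
|---|---|---|
| Two-side | $\lambda(r-k)^2$ | $R'(0)=-2\lambda k<0$ |
| One-side | $\lambda(r-k)_+^2$ | nondecreasing |
| Zero-centered (R₁, R₂) | $\lambda r^2/2$ | nondecreasing |
| None | $0$ | nondecreasing |

### 3.3 The divergence view

For the Wasserstein loss, the discriminator maximizes $\mathbb E[\langle e_Y-G,F\rangle-R(|F|)]$. Write $F=\beta\mathbf 1+u$ with $u\perp\mathbf 1$. The first term does not depend on $\beta$, and minimizing either the two-side or the one-side penalty over $\beta$ gives $\lambda(|u|-k)_+^2$. With unrestricted $F$, the two penalties therefore assign the same loss to every generator.

## 4 Theoretical Results

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for $L^p$ norms under the data distribution, and $\partial$ for the derivative in $W$. All proofs are in Appendix A.

### 4.1 Formulation of the training dynamics

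Following Dong & Yang (2019), we describe a loss by output activation functions $f,g,h$. The discriminator ascends
$$J=\mathbb E\big[f(D(X,e_Y))+g(D(X,G(X)))-R(|F(X)|)\big],$$
and the generator descends $\mathbb E\,h(D(X,G(X)))$.

Throughout, the activations are *admissible*: $f$ and $g$ are concave, $f',g',h'$ are $\kappa$-Lipschitz, and
$$f'(y^*)=1,\qquad g'(y^*)=h'(y^*)=-1.$$
Rescaling gives this normalization whenever $f'(y^*)=-g'(y^*)>0>h'(y^*)$. This covers the classic minimax, nonsaturating, Wasserstein and least squares losses. It also covers the hinge, absolute and asymmetric losses after rounding their corners, with $y^*=0$, $1/2$ and $-1$, respectively.

The generator is $G=\operatorname{softmax}(\ell)$ with unrestricted logits. It starts at $\ell=0$ and follows its natural gradient. The players move simultaneously:
$$\dot A=\Gamma\nabla_AJ,\qquad \dot W=\nabla_WJ,\qquad \dot\ell(x)=-\eta\,h'(D(x,G(x)))\,F(x).\tag{1}$$
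The learning rates are $\eta>0$ and a positive definite $K\times K$ matrix $\Gamma$. Layerwise rates for $W$ can be absorbed into its parametrization.

We assume that $\phi_W(x)$ is locally Lipschitz in $W$ and, at each $W$, differentiable for almost every input. Our statements apply to every absolutely continuous solution of (1). We call $M\ge2$ a *size bound on* a set $\mathcal W$ if
$$K,\kappa\le M,\qquad |R'(r)|\le M(1+r),\qquad \|\phi_W\|_4,\ \|\partial\phi_W\|_4\le M\quad(W\in\mathcal W).$$

### 4.2 A barrier for nondecreasing penalties

Define the *label signal* of the features by
$$s(W)=\mathbb E\big[(e_Y-\pi)\phi_W(X)^\top\big].$$
In this subsection, $\mathcal W$ is the ball of radius $\rho\le1$ around the initial weights $W_0$, and $M$ is a size bound on it. We also assume that $\eta$ and the eigenvalues of $\Gamma$ lie in $[1/M,M]$.

**Theorem 1** (Barrier for nondecreasing penalties). *There is an absolute constant $C$ such that the following holds. Suppose that $R$ is nondecreasing, $|A_0|\le\delta$, and $|s|\le\delta$ on $\mathcal W$, where $\delta>0$. Then*
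$$\operatorname{err}(G_t)\ge1-\frac1K-\sqrt\delta\qquad\text{whenever }1+t\le M^{-C}\sqrt{\rho/\delta}.$$

**Theorem 2** (Permanent trap for zero-centered penalties). *There is an absolute constant $C$ such that the following holds. Let $R(r)=\lambda r^2/2$ with $\lambda\ge1/M$, and let $\mathbb E[\phi_{W_0}\phi_{W_0}^\top]\succeq I/M$. Suppose that $s$ is $M^{-C}$-Lipschitz on $\mathcal W$ and that*
$$\delta:=\max(|A_0|,|s(W_0)|)\le M^{-C}\rho.$$
*Then $A_t\to0$ exponentially, and $\operatorname{err}(G_t)\ge1-1/K-\sqrt\delta$ for all $t\ge0$.*

In Theorem 2, the generator cancels the weak signal in the initial features, and the discriminator returns to a constant before the features can change.

### 4.3 What the two-side penalty learns

Let $n=\mathbf 1/\sqrt K$ and $P=I-nn^\top$. Split the last layer as
$$A=na^\top+U,\qquad U=PA.$$
The generator receives its direction from $U$. The shared part $a$ gives real and fake pairs the same score, but the penalty still acts on it. For a small $\zeta>0$, we use
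$$\Gamma=\zeta^2nn^\top+\zeta^3P,\qquad\eta=\zeta^{-3},\qquad U_0=0,\qquad 0<a_j(0)\le\zeta^2.\tag{2}$$
No lower bound on $a_j(0)$ is needed. Put $\tau=\zeta t$ and $\bar a=a/\zeta$.

**Theorem 3** (Label-free feature learning). *There is an absolute constant $C$ such that the following holds for every distribution of $(X,Y)$. Let $M$ be a size bound on a set $\mathcal W$ that $W$ does not leave. Suppose that $\phi_{W,j}\ge0$ and $\mathbb E\phi_{W,j}\ge1/M$ on $\mathcal W$. Let $R'$ be $M$-Lipschitz with $R'(0)=-\alpha<0$, and let $m,\alpha,1/\alpha,T\le M$. Use (2) with $\zeta\le M^{-C}$. Then, for $0\le\tau\le T$:*

*(i) All $\bar a_j$ stay positive and, up to errors of norm at most $M^C\zeta$,*
$$\frac{d\bar a}{d\tau}=\alpha\,\mathbb E\phi_W,\qquad\frac{dW}{d\tau}=\alpha\,\nabla_W\langle\bar a,\mathbb E\phi_W\rangle.\tag{3}$$

*(ii) For every classifier $c$, matrix $Q\in\mathbb R^{K\times m}$ and interval $I\subset[0,T]$,*
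$$\frac1{|I|}\int_I\operatorname{err}(G)\,d\tau\le2\,\mathbb P(Y\ne c(X))+\sqrt2\,\sup_{\tau\in I}\mathbb E\big|Q\phi_W-e_{c(X)}\big|+\frac{M^C\zeta|Q|}{|I|}.$$

Neither the labels nor the output activation functions appear in (3). The factor two in (ii) reflects the sampling of labels: a generator that reproduces the true conditional distribution can have nearly twice the Bayes error.

We now apply this to a two-layer ReLU network with normalized weights:
$$\phi_{W,j}(x)=\big(\langle w_j,x\rangle/|w_j|+b_j\big)_+,\qquad j=1,\dots,m.\tag{4}$$
The initial $w_j$ are independent and uniform on the unit sphere. The biases are independent, uniform on $[-B,B]$, and frozen.

Let $X\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq2I$. Let $\mathcal V$ be the top eigenspace of $\Sigma$, of dimension $p<d$, and let $\Delta$ be the gap to the next eigenvalue. Write $X_{\mathcal V}$ for the projection of $X$. A classifier $c$ on $\mathcal V$ is *$(\sigma,\varepsilon)$-stable* if
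$$\mathbb P\big(c(X_{\mathcal V}+\sigma Z)\ne c(X_{\mathcal V})\big)\le\varepsilon,$$
where $Z$ is an independent standard Gaussian vector in $\mathcal V$. Every measurable classifier is $(\sigma,\varepsilon)$-stable for small enough $\sigma$.

**Theorem 4** (Learning with the two-side penalty). *Fix $p$, $K$, admissible activations, and any two-side penalty. For $\sigma,\varepsilon\in(0,1/2)$, there are $B,m,1/\zeta,t_*$, polynomially bounded in $d,1/\sigma,1/\varepsilon,1/\Delta$, with the following property. Let the labels be arbitrary and let $c$ be $(\sigma,\varepsilon)$-stable. With probability at least $1-2\varepsilon$ over the initialization, training (4) with (2) gives*
$$\frac1{t_*}\int_{t_*}^{2t_*}\operatorname{err}(G_t)\,dt\le2\,\mathbb P\big(Y\ne c(X_{\mathcal V})\big)+20\varepsilon.$$
*The hyperparameters do not depend on the orientation of $\mathcal V$, on $c$, or on the labels.*

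### 4.4 An exponential separation

In the *stripes problem*, a hidden unit vector $v\in\mathbb R^d$ is drawn uniformly, and
$$X\sim N\big(0,I+\tfrac12vv^\top\big),\qquad Y=\big\lfloor K\sqrt d\,\langle v,X\rangle\big\rfloor\bmod K.$$

**Theorem 5** (Changing only the penalty). *Fix $K\ge2$, admissible activations, $\lambda,k>0$ and $\varepsilon>0$. There are a network (4) of polynomial width, learning rates with polynomially bounded values and reciprocals, a polynomially bounded time $t_*$, and a constant $C$ with the following property. Initialize every entry of $A$ to the same value $a_0\in(0,d^{-C}]$. For large $d$, with probability at least $1-\varepsilon$ over $v$ and the initialization, training on the stripes problem behaves as follows.*

*(a) With the two-side penalty, the average error over $[t_*,2t_*]$ is at most $\varepsilon$.*

*(b) With the zero-centered penalty, the error is at least $1-1/K-1/d$ at all times.*

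*(c) With the one-side penalty and the Wasserstein activations, the error is at least $1-1/K-e^{-d/4}$ until time $e^{d/4}$.*

*(d) If $a_0\le e^{-d}$, the bound in (c) holds for any admissible activations and any fixed penalty with $0\le R'(r)=O(1+r)$.*

A different smooth network does not remove the barrier.

**Theorem 6** (Lower bound for all smooth architectures). *Fix $K\ge2$, admissible activations and $q\ge1$. Let $\phi$ and $W_0$ be chosen independently of $v$. Suppose that $\phi$ is twice continuously differentiable in $W$, with*
$$|\phi_W(x)|,\ |\partial\phi_W(x)|,\ |\partial^2\phi_W(x)|\le(d+|x|)^q\qquad\text{for }|W-W_0|\le d^{-q}.$$
*Let $0\le R'(r)\le d^q(1+r)$, let $\eta$ and the eigenvalues of $\Gamma$ lie in $[d^{-q},d^q]$, and let $|A_0|\le e^{-d}$. For large $d$, with probability at least $1-e^{-d/300}$, training on the stripes problem satisfies*
$$\operatorname{err}(G_t)\ge1-\frac1K-e^{-d/300}\qquad\text{for all }t\le e^{d/300}.$$

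### 4.5 Limitations of the theoretical results

First, we analyze population gradient flow from a small last layer. The lower bounds use both assumptions, and they do not exclude escape through minibatch noise, finite steps or a large initialization.

Second, the positive results use the tuned rates and initialization in (2), and they control time averages over a finite horizon. They also use the full label gradient in $\mathbb R^K$, including its component normal to the simplex.

Third, the generator is unrestricted. We treat neither unconditional GANs nor relativistic losses, and we do not show that this mechanism caused the MNIST results of Dong & Yang (2019).

Finally, the two-side penalty is not better on every problem. Mescheder et al. (2018) give a GAN on which it fails to converge while the zero-centered penalties succeed.

## 5 Conclusion

For DANs trained by gradient flow from a nearly constant discriminator, the slope of the penalty at zero can decide whether learning occurs. A nondecreasing penalty depends on a label signal near the initial features. A penalty with negative slope can train the features from the inputs alone. The resulting gap is exponential, and it occurs for every admissible choice of output activation functions. It can occur even between two losses that define the same divergence.

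## A Proofs of Theorems

In an expression $M^{\pm C}$, the constant $C$ is absolute and may change from line to line. The gradients in (1) are
$$\nabla_AJ=\mathbb E[\xi\phi^\top],\qquad\nabla_WJ=\mathbb E[(\partial\phi)^\top A^\top\xi],\qquad\xi=e_Y-G+\xi_1-R'(|F|)\frac F{|F|},$$
where $F/|F|$ is read as zero at $F=0$, and
$$\xi_1=\big(f'(y^*+\langle e_Y,F\rangle)-1\big)e_Y+\big(g'(y^*+\langle G,F\rangle)+1\big)G.$$
Admissibility gives
$$|\xi_1|\le2\kappa|F|,\qquad\langle\xi_1,F\rangle\le0,\qquad\dot\ell=\eta(1+\vartheta)F\ \text{ with }|\vartheta|\le\kappa|F|.\tag{5}$$
The middle inequality is the concavity of $f$ and $g$.

Solutions exist for the network (4) with Gaussian inputs and the penalties of Section 3.2. A continuous parameter path determines $\ell(x)$ through a Lipschitz ODE for each $x$. By dominated convergence, the gradients depend continuously on that path. For the two-side penalty this holds in the region where all $a_j>0$, since there $F=0$ only if $\phi=0$. Schauder's theorem gives a local solution, and the bounds below continue it over the stated intervals. Uniqueness is never used.

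### A.1 Proof of Theorem 1

Define
$$H=\tfrac12\langle A,\Gamma^{-1}A\rangle+\eta^{-1}\,\mathbb E\,\mathrm{KL}(\pi\|G).$$
Since $\frac d{dt}\mathrm{KL}(\pi\|G)=\langle G-\pi,\dot\ell\rangle$, equation (5) and $R'\ge0$ give
$$\dot H=\mathbb E\langle\xi,F\rangle+\mathbb E\big[(1+\vartheta)\langle G-\pi,F\rangle\big]\le\langle s(W),A\rangle+\kappa\|F\|_4^2\,\|G-\pi\|_2.$$
Let $z=\sqrt{H+\delta^2}$. Then $|A|\le M^Cz$, and Pinsker's inequality gives $\|G-\pi\|_2\le M^Cz$. Hence $\dot z\le M^C(\delta+z^2)$ while $W\in\mathcal W$. Also $z(0)\le M^C\delta$.

As long as $W\in\mathcal W$ and $z^2\le\delta\le1$, we have $\|\xi\|_2\le M^C$, so $|\dot W|\le M^Cz$. Integration yields, for some absolute $C_1$,
$$z,\ \|G-\pi\|_2\le M^{C_1}\delta(1+t),\qquad|W-W_0|\le M^{C_1}\delta(1+t)^2.$$
Suppose that $1+t\le M^{-C_1-1}\sqrt{\rho/\delta}$. These bounds then give $z<\sqrt\delta$ and $|W-W_0|<\rho$, including at $t=0$. So neither condition can fail in this time range. They also give $\|G-\pi\|_2\le\sqrt\delta$. Finally, $\operatorname{err}(G)\ge1-1/K-\|G-\pi\|_2$. ∎

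### A.2 Proof of Theorem 2

Let $S_W=\mathbb E[\phi_W\phi_W^\top]$, $S=S_{W_0}$ and $Z=\mathbb E[(e_Y-G)\phi_W^\top]$. Note that $PZ=Z$ and $Z_0=s(W_0)$. Let $\beta=M^{-C_0}$, with $C_0$ chosen below, and assume that $s$ is $\beta$-Lipschitz. We work up to the first time at which one of $|A|$, $|W-W_0|$ and $\|G-\pi\|_2$ reaches $\beta\rho$.

We have $|S_W-S|\le M^C\beta$. For large $C_0$, equation (5) therefore gives
$$\dot A=\Gamma(Z-N),\qquad N=\lambda AS_W-\mathbb E[\xi_1\phi^\top],$$
with $|N|\le M^C|A|$ and $\langle N,A\rangle\ge M^{-C}|A|^2$.

Next, $\dot G=\eta(1+\vartheta)(\operatorname{diag}G-GG^\top)F$. It follows that
$$|\dot W|+\|\dot G\|_2\le M^C|A|.\tag{6}$$
The matrix $\operatorname{diag}G-GG^\top$ differs from $P/K$ by at most $3|G-\pi|$. Differentiating $Z=s(W)+\mathbb E[(\pi-G)\phi^\top]$ and using Cauchy–Schwarz gives
$$\dot Z=\frac d{dt}s(W)+\mathbb E\big[(\pi-G)(\partial\phi\,\dot W)^\top\big]-\mathbb E[\dot G\phi^\top]=-\frac\eta KPAS+E,$$
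where $|E|\le M^C\beta|A|$.

For $\mu>0$, define
$$H=\tfrac12\langle A,\Gamma^{-1}A\rangle+\frac K{2\eta}\langle ZS^{-1},Z\rangle-\mu\langle\Gamma^{-1}A,Z\rangle.$$
On differentiating, the terms $\pm\langle A,Z\rangle$ cancel, and we obtain
$$\dot H\le-M^{-C}|A|^2-\mu|Z|^2+M^C(\beta+\mu)|A||Z|+M^C\mu|A|^2.$$
Choose $\mu=M^{-C_1}$ with $C_1$ large, and then $C_0\ge C_1$. Then $H$ is comparable to $|A|^2+|Z|^2$ within factors $M^{\pm C}$, and Young's inequality gives $\dot H\le-M^{-C}H$. Consequently
$$|A_t|\le M^C\delta\,e^{-t/M^C}.$$
By (6), all three monitored quantities are at most $M^{C_2}\delta$, for an absolute $C_2$. If the constant in the theorem is large enough, this is less than $\beta\rho$ and at most $\sqrt\delta$. The stopping time is therefore infinite, and the error bound follows as in Theorem 1. ∎

### A.3 Proof of Theorem 3

Let $\bar U=U/\zeta^2$, with columns $\bar U_j$, and let primes on the parameters denote $d/d\tau$. The equations become
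$$\bar a'=\mathbb E[\langle n,\xi\rangle\phi],\qquad\bar U'=\mathbb E[P\xi\phi^\top],\qquad W'=\mathbb E\big[(\partial\phi)^\top(\bar a\langle n,\xi\rangle+\zeta\bar U^\top\xi)\big].\tag{7}$$

**(i)** Initially, for every $j$,
$$0<\bar a_j<4M^3,\qquad|\bar U_j|<5M^3\bar a_j.\tag{8}$$
While (8) holds, $\|F\|_4\le M^C\zeta$. Since the features are nonnegative, we also have $|U\phi|\le5M^3\zeta\langle a,\phi\rangle$ pointwise. Now $F=\langle a,\phi\rangle n+U\phi$ with $U\phi\perp n$, so $|F/|F|-n|\le5M^3\zeta$ wherever $\phi\ne0$.

Inputs with $\phi=0$ contribute nothing to (7), because a nonnegative function has zero derivative wherever it vanishes and is differentiable. We may therefore substitute
$$\xi=e_Y-G+\alpha n+\xi_2,\qquad\|\xi_2\|_4\le M^C\zeta.$$
As $\langle n,e_Y-G\rangle=0$, this proves (3) while (8) holds. It also gives
$$\bar U'=\mathbb E[(e_Y-G)\phi^\top]+O(M^C\zeta).\tag{9}$$

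For small $\zeta$, we get $1/(2M^2)\le\bar a_j'\le2M^2$ and $|\bar U_j'|\le2M$. Thus, for $\tau\le T\le M$,
$$\bar a_j(0)\le\bar a_j\le3M^3,\qquad|\bar U_j|\le2M\tau\le4M^3\bar a_j.$$
So (8) persists on $[0,T]$.

**(ii)** Define $H=\frac12|\bar U|^2+\zeta^2\,\mathbb E[-\log G_Y]$, so that $H(0)=\zeta^2\log K$. By (2) and (5),
$$\zeta^2\frac d{d\tau}(-\log G_Y)=-(1+\vartheta)\langle e_Y-G,\bar U\phi\rangle.$$
Together with (9), this gives $dH/d\tau\le M^C\zeta|\bar U|\le M^C\zeta\sqrt H$. Hence $|\bar U|\le M^C\zeta$ on $[0,T]$. Integrating (9) now yields
$$\Big|\int_I\mathbb E[(e_Y-G)\phi_W^\top]\,d\tau\Big|\le M^C\zeta.\tag{10}$$

Write $c=c(X)$. Since $G_Y\ge G_c-\mathbf 1_{Y\ne c}$ and $|e_Y-G|\le\sqrt2$,
$$\begin{aligned}\operatorname{err}(G)&\le2\,\mathbb P(Y\ne c)+\mathbb E\langle e_Y-G,e_c\rangle\\&\le2\,\mathbb P(Y\ne c)+\sqrt2\,\mathbb E|Q\phi_W-e_c|+\big\langle Q,\mathbb E[(e_Y-G)\phi_W^\top]\big\rangle.\end{aligned}$$
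Average over $I$ and apply (10). ∎

### A.4 Proof of Theorem 4

Let $\Pi$ be the projection onto $\mathcal V$, and put $\bar w_j=\Pi w_j(0)/|\Pi w_j(0)|$. These vectors are independent and uniform on the unit sphere of $\mathcal V$. Write $\bar W$ for their collection.

**Step 1: the features at $\bar W$ approximate $c$.** For $z\in\mathcal V$, let
$$u(z)=\mathbb E_Z\big[e_{c(z+\sigma Z)}\mathbf 1_{|z+\sigma Z|\le B/2}\big].$$
Its Fourier transform satisfies $|\hat u(\omega)|\le B^pe^{-\sigma^2|\omega|^2/2}$. Fourier inversion in polar coordinates gives $u(z)=\mathbb E_{\bar w}\psi_{\bar w}(\langle\bar w,z\rangle)$, where
$$\psi_{\bar w}(t)=c_p\operatorname{Re}\int_0^\infty\hat u(r\bar w)e^{irt}r^{p-1}\,dr,\qquad\|\psi_{\bar w}\|_{C^2}\le N_0:=C_pB^p\sigma^{-p-2}.$$
Choose $B=C_p'\sqrt{\log(2/(\varepsilon\sigma))}\ge4$, with $C_p'$ large enough that $(N_0+1)\,\mathbb P(|X_{\mathcal V}|>B/4)\le\varepsilon$. Then also $\mathbb P(|Z|>B/4)\le\varepsilon$, and stability gives $\mathbb E|u(X_{\mathcal V})-e_c|\le4\varepsilon$.

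Multiply each $\psi_{\bar w}$ by a smooth cutoff that equals one on $[-B/4,B/4]$ and is supported in $[-B,B]$. Call the results $\tilde\psi_{\bar w}$, and let $\tilde u(z)=\mathbb E_{\bar w}\tilde\psi_{\bar w}(\langle\bar w,z\rangle)$. Then $\tilde u=u$ on $|z|\le B/4$ and $|\tilde u|\le N_0$, so $\mathbb E|\tilde u(X_{\mathcal V})-e_c|\le5\varepsilon$.

Using $\tilde\psi(t)=\int\tilde\psi''(-b)(t+b)_+\,db$, we obtain
$$\tilde u(z)=\mathbb E_{\bar w,b}\big[q(\bar w,b)(\langle\bar w,z\rangle+b)_+\big],\qquad|q|\le N:=CBN_0.$$
Let $Q$ have columns $q(\bar w_j,b_j)/m$. The mean squared sampling error is at most $N^2(2+B^2)/m$. Take $m=\lceil N^2(2+B^2)/\varepsilon^3\rceil$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$\mathbb E|Q\phi_{\bar W}-e_c|\le6\varepsilon,\qquad\sum_j|Q_j|\le N.\tag{11}$$

**Step 2: the weights approach $\bar W$.** The objective is invariant under scaling each $w_j$, so the flow preserves $|w_j|=1$. We apply Theorem 3 on this product of spheres. Gaussian integration by parts gives
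$$\nabla_{w_j}\mathbb E\phi_j=p_j\,(I-w_jw_j^\top)\Sigma w_j,\tag{12}$$
where $p_j$ is the density of $\langle w_j,X\rangle$ at $-b_j$. The variance of $\langle w_j,X\rangle$ lies in $[1,2]$, so
$$p_j\ge\mu_1:=\frac{e^{-B^2/2}}4,\qquad\mathbb E\phi_j\ge\mu_2:=\mathbb P(N(0,1)>B+1).$$
Both $1/\mu_1$ and $1/\mu_2$ are polynomial in $1/(\varepsilon\sigma)$.

Let $z_j=|\Pi w_j|^2$. A coordinate of a uniform unit vector lies in $[-r,r]$ with probability at most $r\sqrt d$. Hence, with probability at least $1-\varepsilon$, all $z_j(0)\ge z_*:=\varepsilon^2/(m^2d)$. Set
$$\theta=\alpha^2\mu_1\mu_2\Delta,\qquad\beta=\frac\varepsilon N,\qquad T_1=1+\frac2\theta\log\frac2{z_*\beta^2},\qquad T=2T_1.$$
Theorem 3 applies with a polynomially bounded $M$ that does not depend on $\zeta$.

Let $\lambda_1$ be the top eigenvalue of $\Sigma$. By (3) and (12),
$$z_j'=2\alpha\bar a_jp_j(\lambda_1-w_j^\top\Sigma w_j)z_j+O(M^C\zeta),\qquad\lambda_1-w_j^\top\Sigma w_j\ge\Delta(1-z_j).$$
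Choose $\zeta$ inverse-polynomially small. Then $z_j\ge z_*/2$ on $[0,1]$, and $\bar a_j\ge\alpha\mu_2/2$ on $[1,T]$. On the latter interval,
$$z_j'\ge\theta z_j(1-z_j)-M^C\zeta\ge\tfrac\theta2z_j(1-z_j)\qquad\text{whenever }\tfrac{z_*}2\le z_j\le1-\beta^2.$$
Thus $z_j\ge z_*/2$ throughout, and $z_j\ge1-\beta^2$ on $[T_1,T]$.

By (12), the derivative of $\Pi w_j$ is parallel to $\Pi w_j$ up to $O(M^C\zeta)$. Its direction therefore changes by at most $M^C\zeta T/\sqrt{z_*/2}$, which is at most $\beta$ for inverse-polynomially small $\zeta$. It follows that $|w_j-\bar w_j|\le3\beta$ on $[T_1,T]$.

**Step 3: conclusion.** On $[T_1,T]$, equation (11) gives
$$\mathbb E|Q\phi_W-e_c|\le6\varepsilon+3\sqrt2N\beta\le11\varepsilon.$$
Decrease $\zeta$ so that $M^C\zeta N\le\varepsilon$. Theorem 3(ii) with $I=[T_1,2T_1]$ proves the claim for $t_*=T_1/\zeta$. ∎

### A.5 Proof of Theorem 5

For a class $i$, write $\mathbf 1_{Y=i}-1/K=\chi(\langle v,X\rangle)$. The function $\chi$ is bounded by one, has period $1/\sqrt d$, and has mean zero over a period. Let $Z\sim N(0,1)$ and $\gamma^2\in[1/2,2]$. Averaging over a shift $\gamma Z$ multiplies the $l$-th Fourier coefficient of $\chi$ by at most $e^{-9l^2d}$. Summing over $l\ne0$, for the averaged function and for its derivative, gives
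$$|\mathbb E\chi(t+\gamma Z)|\le e^{-d},\qquad|\mathbb E[Z\chi(t+\gamma Z)]|\le e^{-d}\qquad(t\in\mathbb R).\tag{13}$$

**Part (a).** Here $p=1$ and $\Delta=1/2$. The fractional part of $K\sqrt d\langle v,X\rangle$ has density at most two. Hence the true labeling is $(\sigma,\varepsilon')$-stable for $\sigma=\varepsilon'/(2K\sqrt d)$. Apply Theorem 4 with $\varepsilon'=\varepsilon/20$. This fixes the network and the rates, with $B=O(\sqrt{\log d})$. The initialization satisfies (2) once $C$ is large.

**The signal is small.** With probability $1-o(1)$, all inner products between distinct vectors among $v,w_1(0),\dots,w_m(0)$ are at most $d^{-1/3}/2$ in absolute value. Assume this, and take $\rho=1/10$. On $\mathcal W$, each normalized weight $w$ satisfies $|\langle w,v\rangle|\le1/2$.

Put $L=\langle w,X\rangle$. Since $\Sigma\succeq I$, the conditional variance of $\langle v,X\rangle$ given $L$ is at least $3/4$. We can thus write
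$$\langle v,X\rangle=c_1L+\gamma Z,\qquad X=u_1L+u_2Z+X'.$$
Here $L,Z,X'$ are independent and centered, $\gamma^2\in[3/4,3/2]$, and $|u_1|,|u_2|\le2$. Condition on $L$ and use (13). Both $\mathbb E[\chi\,(L+b)_+]$ and $\mathbb E[\chi\,\mathbf 1_{L+b>0}X]$ are then $O(Be^{-d})$. Therefore
$$|s|+|\partial s|\le d^{O(1)}e^{-d}\quad\text{on }\mathcal W.\tag{14}$$

**Part (d).** Apply Theorem 1 with $M=d^{O(1)}$ and $\delta=d^{O(1)}e^{-d}$.

**Part (b).** We check the Gram matrix condition of Theorem 2. Choose a constant integer $l$ with $md^{-l/3}\le1/2$. Let $\psi_j$ be the part of $\phi_{W_0,j}$ orthogonal to all polynomials in $X$ of degree less than $l$. The preactivations have correlations at most $d^{-1/3}$, so their Hermite expansions give
$$|\mathbb E\psi_i\psi_j|\le d^{-l/3}\|\psi_i\|_2\|\psi_j\|_2\qquad(i\ne j).$$
By Gershgorin's theorem applied to the normalized functions,
$$\mathbb E[\phi_{W_0}\phi_{W_0}^\top]\succeq\mathbb E[\psi\psi^\top]\succeq\tfrac12\min_j\|\psi_j\|_2^2\,I.$$
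On the interval of length two centered at its kink, a ReLU has $L^2$ distance at least some $c_l>0$ from the polynomials of degree less than $l$. The Gaussian density on that interval is at least $e^{-(B+1)^2/2}/4=d^{-O(1)}$. Thus $\|\psi_j\|_2^2\ge d^{-O(1)}$. By (14), Theorem 2 applies with $\delta\le d^{-2}$ once $C$ is large.

**Part (c).** Here $\xi_1=0$ and $\vartheta=0$. For large $C$, as long as $W\in\mathcal W$ and $|A|\le d^{-C/2}$, we have $|F(x)|\le k$ for all $|x|\le d$. Gaussian tails then give $\|R'(|F|)\|_2\le e^{-d}$.

Let $H=|U|^2/(2\zeta^3)+\eta^{-1}\mathbb E\,\mathrm{KL}(\pi\|G)$. Then $H(0)=0$, and
$$\dot H=\langle s(W),U\rangle-\mathbb E\Big[R'(|F|)\frac{|U\phi|^2}{|F|}\Big]\le|s(W)||U|.$$
By (14), $|U|+\|G-\pi\|_2\le d^{O(1)}e^{-d}t$. Since $\langle n,e_Y-G\rangle=0$, we also have
$$|\dot a|\le d^{O(1)}e^{-d},\qquad|\dot W|\le d^{O(1)}(|U|+e^{-d}).$$
Up to time $e^{d/4}$, each of $A$, $W$ and $G$ therefore moves by at most $d^{O(1)}e^{-d/2}$. Both conditions persist, and the error bound follows. ∎

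### A.6 Proof of Theorem 6

Let $\nu=N(0,I)$. The density of $X$ with respect to $\nu$ is $L(\langle v,x\rangle)$, where $L(t)=\sqrt{2/3}\,e^{t^2/6}$ and $\mathbb E_\nu L^2<2$. With $\chi$ as in A.5, put $p_v(x)=(\chi L)(\langle v,x\rangle)$.

Take unit vectors $v,v'$ with $|\langle v,v'\rangle|\le1/2$, and let $\Lambda$ be their $2\times2$ Gram matrix. Then $\langle p_v,p_{v'}\rangle_\nu$ is the integral of $\chi(t)\chi(t')$ against a multiple of a centered Gaussian measure. Its mass is at most two, by Cauchy–Schwarz. Its covariance is
$$(\Lambda^{-1}-I/3)^{-1}\succeq\Lambda\succeq I/2.$$
Splitting off an independent $N(0,I/2)$ component and using (13) gives $|\langle p_v,p_{v'}\rangle_\nu|\le2e^{-2d}$.

For independent uniform $v,v'$, the event $|\langle v,v'\rangle|>1/2$ has probability at most $2e^{-d/8}$. Hence $\mathbb E\langle p_v,p_{v'}\rangle_\nu^2\le Ce^{-d/8}$. This is the squared Hilbert–Schmidt norm of the operator $\mathbb E_v[p_v\otimes p_v]$ on $L^2(\nu)$. Consequently, for every $\psi\in L^2(\nu)$,
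$$\mathbb E_v\langle p_v,\psi\rangle_\nu^2\le Ce^{-d/16}\,\mathbb E_\nu\psi^2.$$

Sum this inequality over the classes and over the coordinates of $\phi_{W_0}$ and $\partial\phi_{W_0}$. We obtain
$$\mathbb E_v\big[|s(W_0)|^2+|\partial s(W_0)|^2\big]\le d^{O(1)}e^{-d/16}.$$
By Markov's inequality, both norms are at most $e^{-d/50}$ with probability at least $1-e^{-d/300}$, for large $d$.

Take $\rho=e^{-d/100}$. Since $|\partial^2s|\le d^{O(1)}$ on $\mathcal W$, Taylor's theorem gives $|s|\le\delta:=d^{O(1)}e^{-d/50}$ there. Theorem 1, with $M=d^{O(1)}$, now keeps the error above $1-1/K-d^{O(1)}e^{-d/100}$ until time $d^{-O(1)}e^{d/200}-1$. For large $d$, this implies the claim. ∎
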